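# The Cost of Running Backward: Tight Memory and Time Bounds for Forward-Backward MDPs with a Scalar Analytic Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a forward-backward Markov decision process (FB-MDP), one state advances from the start of an episode while another is determined from its end. Such a process is not a standard MDP on its forward state, which raises the question of how costly it is to turn it into one. This work determines that cost when the forward state is finite and the backward state is a scalar driven by a deterministic analytic contraction with positive partial derivatives. The objective is the expected sum of the forward rewards and the initial backward state.

If the recursion is linear fractional after a change of scale, polynomial resources suffice. For **every** other recursion, $\epsilon$-optimal policies need $\Theta(\log^{3/2}(1/\epsilon))$ bits of memory in the worst case. When the recursion is efficiently computable, such policies can be found in time $\exp(O(\log^{3/2}(1/\epsilon)))$ times a polynomial in the instance size. The order of this exponent is optimal under the Exponential Time Hypothesis.

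## 1 Introduction

Reinforcement learning (RL) relies on a state that summarizes everything about the past that matters for the next decision. Many objectives are instead defined from the future: today's utility, or today's delay, is a function of tomorrow's. Amidzadeh and Di Francesco (2025) introduced FB-MDPs to describe these problems. They observed that reversing time does not yield a standard MDP, and they designed an actor-critic method that seeks locally Pareto-optimal policies depending on the forward state.

Their work leaves a basic question open: *how much harder does a backward state make it to act optimally?* Storing the whole history always gives a standard MDP, so the question is quantitative. Write $L=\log(1/\epsilon)$. A contracting scalar recursion that runs forward can be tracked with $O(L)$ bits. When it runs backward, the generic methods need $O(L^2)$ bits.

This work shows that, outside one classical family, the answer lies strictly between these two. For scalar, deterministic, increasing analytic contractions (Assumption 1), the contributions are as follows.

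- We reduce every such FB-MDP, up to error $\epsilon$, to a standard MDP with $\exp(O(L^{3/2}))$ additional states per stage, whatever the horizon (Section 4.1).
- We prove a matching, unconditional lower bound on memory for **every** recursion that is not linear fractional. It needs no genericity and holds for all small $\epsilon$ (Section 4.2).
- For the same recursions, if efficiently computable, we prove a matching lower bound on planning time under the Exponential Time Hypothesis (Section 4.2).

The main technical result is a sensitivity theorem: some $k$ inputs in an episode of length $O(k)$ can be recovered separately from their effect on the backward recursion, with amplification only $e^{O(k^2)}$.

**Notation:** $I=[0,1]$ and $[n]=\{1,\dots,n\}$. Positive constants $c,C$ depend only on the recursion and may change between occurrences; numbered constants are fixed. We write $\sigma_k$ for the $k$-th largest singular value and $|\xi|$ for the Euclidean norm.

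## 2 Background

This section gives examples of backward recursions and then discusses earlier work.

### 2.1 Motivating Examples

**Recursive utility.** Koopmans (1960) evaluates a stream of rewards $u_t$ through $y_{t-1}=g(u_t,y_t)$. Ordinary discounting is the case $g(u,y)=u+\gamma y$. Nonlinear choices in RL include value rescaling (Pohlen et al., 2018) and power discounting (van Hasselt et al., 2019).

**Discretized backward equations.** Amidzadeh and Di Francesco (2025) turn a backward stochastic differential equation into a pathwise Euler recursion. In the scalar case, with a generator depending on the action and the state, this reads $y_{t-1}=y_t+h\,f(u_t,y_t)$. Their latency recursion for a single content item is an affine recursion of the same kind.

### 2.2 Related Work

**Recursive objectives.** Jaśkiewicz et al. (2013) maximize the expectation of a nonlinearly discounted return and prove that optimal history-dependent policies exist. Bäuerle et al. (2020) and van Hasselt et al. (2019) take an expectation at every step. This restores a Bellman equation but changes the objective. Tang et al. (2025) develop RL methods for general recursive aggregation. We keep the pathwise objective and determine how much history it requires.

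**State augmentation.** Bäuerle and Rieder (2014) handle a utility of a discounted sum with two extra coordinates. Nägele et al. (2024) map non-cumulative objectives to standard MDPs and give conditions for an augmentation of constant size. Haskell (2026) studies augmentation for history-dependent recursive preferences. In contrast, we give matching bounds on the size of approximate augmentations. We know of no earlier bounds of this kind for the present problem. Golowich et al. (2023) obtain quasi-polynomial upper and lower bounds in a different setting, observable POMDPs.

**Analytic function classes.** Bounded analytic functions on an interval have metric entropy of order $L^2$ (Kolmogorov and Tikhomirov, 1959). An $O(L^2)$ bound also holds for describing attractors of analytic contractions (Bonanno et al., 2007). Compositions from one fixed family turn out to be cheaper.

**Sources of the techniques.** The linear fractional exception comes from Lie's classification of vector fields on a line. We reach it through a rank argument familiar from nonlinear control (Jakubczyk and Sontag, 1990). Our Lemma B.4 is a quantitative relative of the rigidity of finite Godbillon–Vey sequences (Cerveau et al., 2004). The final reductions use three standard devices: the quadratic scoring rule (Brier, 1950), the index problem (Kremer et al., 1999), and grouping the variables of a formula (Lokshtanov et al., 2011).

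## 3 FB-MDPs with a Recursive Backward State

This section defines the model and identifies the information that a policy has to carry.

### 3.1 System Model

Fix an *aggregator* $g:I\times I\to I$ and write $g_u=g(u,\cdot)$.

**Assumption 1.** The function $g$ is real analytic on a neighborhood of $I^2$. On $I^2$ it satisfies $\partial_ug>0$ and $0<\partial_yg<1$.

**Assumption 2** (used only for running times). At rational points, $g$ can be evaluated to $b$ bits in time polynomial in $b$ and the input length.

An *instance* $\mathcal M$ is a finite MDP with horizon $T$, an initial distribution, state-dependent action sets, transitions $P_f$ and forward rewards $r^f$. Each action $a$ also carries an input $u(a)\in I$. The two states evolve by
$$s_{t+1}\sim P_f(\cdot\mid s_t,a_t),\qquad y_{t-1}=g\big(u(a_t),y_t\big),\qquad y_T=0 .$$
A policy may be randomized and may use all past states and actions. Its value is
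$$J(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^T r^f(s_t,a_t)+y_0\Big].$$
It is *$\epsilon$-optimal* if its value is within $\epsilon$ of the supremum. The size $|\mathcal M|$ is the bit length of the rational data, with $T$ in unary.

**Definition 3.1.** A policy has *$N$ memory states* if it draws $(a_t,\omega_{t+1})$ from a distribution depending only on $(t,s_t,\omega_t)$, where $\omega_t\in[N]$. Let $\mathrm{Mem}_g(\epsilon)$ be the least $N$ such that every instance has an $\epsilon$-optimal policy with $N$ memory states.

**Definition 3.2.** The aggregator is *linear fractional* if there is an analytic $\chi:I\to\mathbb R$, with $\chi'$ nowhere zero, such that every $\chi\circ g_u\circ\chi^{-1}$ is a Möbius map $z\mapsto(az+b)/(cz+d)$.

### 3.2 Summarizing the History

Call $w=(u_1,\dots,u_n)\in I^n$ a *word* and its entries *letters*. Put
$$G_w=g_{u_1}\circ\cdots\circ g_{u_n}.$$
If the first $t$ inputs form the word $w$, then $y_0=G_w(y_t)$. The past therefore acts on the backward objective only through the function $G_w$. This function evolves *forward*, by $G_{wu}=G_w\circ g_u$.

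Let $\Omega$ be the complex $\rho_0$-neighborhood of $I$. For small $\rho_0$ there are $0<\gamma_0\le\gamma<1$ with $\gamma_0\le|g_u'|\le\gamma$ on $\Omega$. Hence, for a word of length $n$,
$$G_w(\Omega)\subset\Omega,\qquad \gamma_0^n\le|G_w'|\le\gamma^n,\qquad |\partial G_w/\partial u_t|\le C\gamma^{t}\quad\text{on }\Omega. \tag{1}$$
The inclusion persists for complex letters near $I$. By Cauchy's estimates, the second derivatives with respect to letters are also bounded by $C$.

Let $\mathrm{Cov}_g(\delta)$ be the least number of balls of radius $\delta$, in the supremum norm on $I$, that cover all the functions $G_w$.

> **Lemma 3.3.** Under Assumption 1, $\mathrm{Cov}_g(\delta)\le\exp(C\log^{3/2}(1/\delta))$ for $\delta\le1/2$. If $g$ is linear fractional, then $\mathrm{Cov}_g(\delta)\le C\delta^{-3}$.

The idea is to store the last $j$ letters explicitly. They shrink $I$ so much that a Taylor polynomial of degree $O(\log(1/\delta)/j)$ describes all the earlier ones. Balancing the two costs gives the exponent $3/2$. Appendix A has the proof.

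## 4 Planning in FB-MDPs

We first turn Lemma 3.3 into an algorithm and then show that its cost cannot be improved.

### 4.1 The Merging Algorithm

Choose $H=O(L)$ with $\gamma^H\le\epsilon/6$. Set $\delta=\epsilon/(18H)$ and $t^*=\min(H,T)$.

**Algorithm 1.**

1. Let $\mathcal W_0$ contain only the empty word.
2. For $t=1,\dots,t^*$, start with $\mathcal W_t$ empty and go through all pairs of a word $w\in\mathcal W_{t-1}$ and an action $a$. Estimate, to within $\delta$, the distance from $G_{wu(a)}$ to each $G_{w'}$ with $w'\in\mathcal W_t$. If some estimate is at most $2\delta$, set $\mathrm{next}(w,a)=w'$. Otherwise add $wu(a)$ to $\mathcal W_t$ and set $\mathrm{next}(w,a)=wu(a)$.
3. Augment the forward state by the word $w_t=\mathrm{next}(w_{t-1},a_t)$ up to time $t^*$. Replace $y_0$ by the reward $G_{w_{t^*}}(0)$, and solve the resulting standard MDP by dynamic programming.

**Proposition 4.1.** Under Assumption 1, Algorithm 1 gives an $\epsilon$-optimal policy with at most $\mathrm{Cov}_g(\delta/2)$ memory states, and the optimal value to within $\epsilon$. If Assumption 2 also holds, its running time is polynomial in $|\mathcal M|$, $1/\epsilon$ and $\mathrm{Cov}_g(\delta/2)$.

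*Proof.* The functions indexed by $\mathcal W_t$ are more than $\delta$ apart, which bounds their number. They are $1$-Lipschitz, so distances can be estimated on a grid of $O(1/\delta)$ points.

Each merge introduces an error of at most $3\delta$, and composing on the right does not enlarge earlier errors. On every trajectory the new reward is therefore within $3H\delta+\gamma^H\le\epsilon/3$ of $y_0$. After it is evaluated to accuracy $\epsilon/6$, the value of every policy has changed by at most $\epsilon/2$. ∎

In particular, linear fractional aggregators need only polynomially many memory states and, under Assumption 2, polynomial time.

### 4.2 Complexity Analysis

The Exponential Time Hypothesis (ETH) states that, for some $s_0>0$, no deterministic algorithm decides 3-SAT on $d$ variables in time $O(2^{s_0d})$ (Impagliazzo and Paturi, 2001).

> **Theorem 4.2.** Let $g$ satisfy Assumption 1 and not be linear fractional. There are $c,C,\epsilon_0>0$ such that the following hold for accuracies $\epsilon\le\epsilon_0$, with $L=\log(1/\epsilon)$.
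>
> **(a)** $\exp(cL^{3/2})\le \mathrm{Mem}_g(\epsilon)\le\exp(CL^{3/2})$.
>
> **(b)** Under Assumption 2, an $\epsilon$-optimal policy, and the optimal value to within $\epsilon$, can be computed in time $\mathrm{poly}(|\mathcal M|)\exp(CL^{3/2})$.
>
> **(c)** Under Assumption 2 and ETH, no deterministic algorithm, given $\mathcal M$ and $\epsilon$, approximates the optimal value to within $\epsilon$ in time $\mathrm{poly}(|\mathcal M|)\exp(cL^{3/2})$.
>
> The lower bounds hold already for instances of size $\mathrm{poly}(1/\epsilon)$ and horizon $O(\sqrt L)$, with $|r^f|\le2$.

The lower bounds rest on the next theorem. Define
$$\Phi_u(w)=G_w\big(g_0(g_u(0))\big),$$
which is the value of $y_0$ when the inputs are $w$, then $0$, then $u$.

> **Theorem 4.3 (sensitivity).** Let $g$ satisfy Assumption 1 and not be linear fractional. For every large $k$ there are a word $w$ of length at most $Ck$ with letters in $[c,1-c]$, positions $t_1<\dots<t_k$ in it, and letters $\hat u_1,\dots,\hat u_k\in I$, such that the $k\times k$ matrix
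> $$\mathbf B_{ji}=\frac{\partial(\Phi_{\hat u_j}-\Phi_0)}{\partial u_{t_i}}(w)$$
> satisfies $\sigma_k(\mathbf B)\ge e^{-Ck^2}$.

*Proof (sketch).* Varying a letter produces a vector field, and we seek $k$ such fields with Wronskian at least $e^{-Ck^3}$. After $O(\log k)$ further contractions at a well-chosen point, all the old fields are nearly polynomials. An integrability identity, on the other hand, forces the field of some fixed-length block to have a sizeable Taylor coefficient in many dyadic ranges. Repeating that block adds $\Omega(\log k)$ independent fields. Each field thus costs $O(1)$ letters and a factor $e^{-O(k^2)}$.

Appendix B proves Theorem 4.3 in full, and Appendix C deduces Theorem 4.2. ∎

**Remark 4.4 (no smaller reformulation).** Part (a) applies to every state augmentation whose Markov policies include an $\epsilon$-optimal one. It also shows that policies seeing only the time and the forward state lose a constant on some instances.

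**Remark 4.5 (a gap).** Proposition 4.1 and part (a) give $\log\mathrm{Cov}_g(\delta)=\Theta(\log^{3/2}(1/\delta))$ whenever $g$ is not linear fractional. Under Assumption 1, the metric entropy of the compositions is therefore either at most logarithmic or exactly of this order.

## 5 Use Cases

The following examples are understood on ranges where Assumption 1 holds.

**Polynomial cases.** Discounted sums and the affine latency recursion are linear fractional. So is value rescaling, $g(u,y)=h(u+\gamma h^{-1}(y))$.

**Quasi-polynomial cases.** Let $g(u,y)=\beta u+D(y)$. The ratio $\partial_{u_1}G_{(u_1,u)}/G'_{(u_1,u)}$ equals
$$\frac{\beta}{D'(\beta u+D(y))\,D'(y)}.$$
If $g$ is linear fractional, these ratios lie in the span of $1/\chi'$, $\chi/\chi'$ and $\chi^2/\chi'$. Differentiating in $u$ then shows that the derivatives of $1/D'$ span a finite-dimensional space. This fails for power discounting,
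$$g(u,y)=\tfrac12u+\tfrac12\big((1+y)^a-1\big),\qquad 0<a<1,$$
and for the Euler step with a quadratic generator,
$$g(u,y)=y+h(u-y-y^2),\qquad 0<h<1/3.$$
For rational $a$ and $h$, all parts of Theorem 4.2 apply to both.

## 6 Conclusion and Limitations

Under Assumption 1, a backward recursion that is not linear fractional costs $\Theta(\log^{3/2}(1/\epsilon))$ bits of state. Under Assumption 2 and ETH, the same quantity governs the logarithm of the planning time.

The bounds are worst-case, and their constants depend on $g$. The hard instances use polynomially many distinct inputs; with a fixed number of inputs, storing the first $H$ of them already gives a polynomial algorithm. The upper bounds do not cover noisy, vector-valued or non-contracting backward states, running backward rewards, or forward dynamics that depend on the backward state.

## A Proof of Lemma 3.3

It suffices to find a cover of radius $C\delta$ for small $\delta$. Put $\ell=\log(1/\delta)$ and $j=\lceil\sqrt\ell\,\rceil$. By (1), rounding letters to a grid of mesh $\delta$ changes $G_w$ by at most $C\delta$. This covers the words shorter than $j$ with $e^{Cj\ell}$ functions.

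For a longer word, write $w=w'w''$ with $w''$ of length $j$, and round $w''$ to $\tilde w$. The interval $G_{\tilde w}(I)$ lies within $\gamma^j$ of $x=G_{\tilde w}(0)$. Since $G_{w'}$ is bounded on $\Omega$,
$$G_{w'}(y)=\sum_i a_i\Big(\frac{y-x}{\rho_0}\Big)^i,\qquad |a_i|\le C .$$
On that interval, $|y-x|/\rho_0\le\gamma^{j/2}\le1/2$. Keeping $C\ell/j$ terms and rounding their coefficients to multiples of $\delta$ causes an error of at most $C\delta$. The approximation is specified by $O(j+\ell/j)$ numbers of $O(\ell)$ bits each, which proves the first claim.

Now let $g$ be linear fractional, with $\chi(0)=0$. Shrink $\Omega$ so that $\chi$ is bounded and injective on it. The Möbius map $\chi\circ G_w\circ\chi^{-1}$ sends $\chi(\Omega)$ into itself. Hence it has the form $a_0+a_1z/(1+a_2z)$, with bounded $a_0,a_1,a_2$ and with denominator bounded away from zero on $\chi(I)$. Rounding these three numbers proves the second claim. ∎

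## B Proof of Theorem 4.3

### B.1 Preliminaries

Write $\|F\|_r=\sup_{|z|<r}|F(z)|$ and $\|F\|=\max_{[-1,1]}|F|$. Let $[F]_\mu$ be the coefficient of $z^\mu$ in $F$.

We use three classical facts about a holomorphic $F\not\equiv0$ with $\|F\|_{20}\le e^K\|F\|_1$.

- **(F1)** For $0<\eta\le1/2$, we have $|F|\ge(\eta/800)^K\|F\|_1$ on $|z|\le2$, outside discs of total diameter at most $\eta$. This is Cartan's minimum modulus theorem (Levin, 1980, Ch. I, Theorem 11), centered at a maximum point of $|F|$ on the unit circle.
- **(F2)** If $K\ge1$, there are at most $CK$ points $\zeta$ such that $|F'/F|\le CK+\sum_\zeta|z-\zeta|^{-1}$ on $|z|\le2$. This is Landau's lemma (Titchmarsh, 1986, §3.9) together with Jensen's formula.
- **(F3)** If $K\ge1$ and $\|F\|_{20}\le e^K\|F\|$, then $\|F'\|\le CK^2\|F\|$. This is Markov's inequality applied to the Taylor polynomial of degree $\lceil K\rceil$.

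Integrating (F1) over $\eta$ gives, whenever $\|F\|_{20}\le1$,
$$\int_{-1}^1\log\frac1{|F(x)|}\,dx\le C\log\frac1{\|F\|_1}. \tag{2}$$

For a list $f_1,\dots,f_m$, let $W_j=\mathrm{Wr}(f_1,\dots,f_j)$ be the Wronskians, with $W_0=W_{-1}=1$. Call the list *$r$-regular at $x$* if, on $|z-x|<r$, the $f_j$ are holomorphic, the $W_j$ have no zeros, and $|W_j'/W_j|\le1/r$.

**Lemma B.1.** Let $k$ be large and $m\le k$. Suppose that $\|f_j\|_{21}\le e^{k^2}$ for all $j$ and $\|W_m\|\ge e^{-k^4}$. After reordering, the list is $k^{-18}$-regular at some $x\in[-1,1]$ with $|W_m(x)|\ge\|W_m\|/2$.

*Proof.* The entries of the Wronskian matrix are at most $k!\,e^{k^2}$ on $|z|<20$, so $\|W_j\|_{20}\le e^{2k^3}$. Let $|W_m(x_0)|=\|W_m\|$. Expanding repeatedly along the row of highest derivatives, we can order the list so that $|W_j(x_0)|\ge e^{-k^4-2k^3}$ for all $j$.

Thus (F2) and (F3) apply to each $W_j$ with $K=2k^4$. By (F3), $|W_m|\ge\|W_m\|/2$ on a subinterval of $[-1,1]$ of length $ck^{-8}$. Fact (F2) gives at most $Ck^5$ points $\zeta$ in total, so some $x$ in that subinterval is at distance at least $ck^{-13}$ from all of them. On $|z-x|<k^{-18}$ we get $|W_j'/W_j|\le Ck^{17}\le k^{18}$, and in particular no zeros. ∎

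**Lemma B.2.** Let $f_1,\dots,f_m$ be $r$-regular at $x$, with complex span $V$.

(a) If $x=0$ and $r\ge20m^2$, then $\|f\|_r\le(Cr)^m\|f\|_1$ for all $f\in V$.

(b) Let $r\le1$, $x\in[-1,1]$ and $S=[-1,1]\cap(x-r,x+r)$. For every $Z$ holomorphic on $|z-x|<r$, some $f\in V$ satisfies
$$\sup_S|Z-f|\le e^{8m+1}\,\frac{\sup_S|\mathrm{Wr}(f_1,\dots,f_m,Z)|}{|W_m(x)|}.$$

*Proof.* For $0\le j<m$, let $q_j$ be $W_{j+1}W_{j-1}/W_j^2$, rescaled so that $q_j(x)=1$. Then $|\log q_j(z)|\le4|z-x|/r$. The Frobenius–Pólya factorization (Pólya, 1922) reads
$$\frac{\mathrm{Wr}(f_1,\dots,f_m,Z)}{W_m}=q_0\cdots q_{m-1}\,\frac d{dz}\frac1{q_{m-1}}\cdots\frac d{dz}\frac1{q_0}\,Z .$$
Inverting it by $m$ integrations from $x$ recovers $Z$ up to an element of $V$. Since $e^{-4}\le|q_j|\le e^4$ and $|W_m|\ge|W_m(x)|/e$, this gives (b).

For (a), the functions $e_j=j!\,q_0\int_0q_1\int_0\cdots\int_0q_j$, for $0\le j<m$, form a basis of $V$. They satisfy
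$$\|e_j-z^j\|_1\le e^{4m/r}-1\le 5m/r,\qquad \|e_j\|_r\le e^{4m}r^j.$$
Hence $f=\sum a_je_j$ has $\|f\|_1\ge\frac34\max|a_j|$ and $\|f\|_r\le me^{4m}r^m\max|a_j|$. ∎

### B.2 A Two-Parameter Family of Blocks

We identify a vector field with its coefficient function, and write $h^*X=(X\circ h)/h'$. For a word $w$ with letters in $(0,1)$ and a direction $\xi$ in the space of its letters, put
$$X_{w,\xi}=\frac{D_\xi G_w}{G_w'},$$
where $D_\xi$ is the directional derivative. Let $\mathcal T_w$ be the space of all these fields.

By the chain rule, appending a word $v$ replaces $X_{w,\xi}$ by $G_v^*X_{w,\xi}$, while prepending a word leaves it unchanged. Thus
$$\mathcal T_{wv}=G_v^*\mathcal T_w+\mathcal T_v. \tag{3}$$

**Lemma B.3.** If $\dim\mathcal T_w$ is bounded over all words, then $g$ is linear fractional.

*Proof.* Suppose the maximal dimension is attained at length $n$. By analyticity, it is attained on an open dense set $\mathcal O\subset(0,1)^n$. For $w,v\in\mathcal O$, (3) forces $G_v^*\mathcal T_w=\mathcal T_v$. Since $G_v^*$ is injective, $\mathcal T_w$ is the same space $V$ for all $w\in\mathcal O$, and $G_v^*V=V$.

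For $Z\in V$ we have $D_\xi(G_v^*Z)=[X_{v,\xi},G_v^*Z]$, so $V$ is a Lie algebra. Now apply (3) to words of length $n+1$ whose first and last $n$ letters both lie in $\mathcal O$. This gives $g_u^*V=V$ and $\partial_ug/\partial_yg\in V$ for a dense set of $u$, and so for all $u$ by continuity. In particular, $V$ contains a nowhere vanishing field.

Lie's classification (Olver, 1995, Ch. 2) says that such an algebra is, in a local analytic coordinate $z=\chi(y)$, the span of $\{1\}$, $\{1,z\}$ or $\{1,z,z^2\}$. A local diffeomorphism $\phi$ preserving one of these is Möbius. In the first two cases it preserves the constant fields, which form the derived algebra in the second case, so it is affine. In the third, $1/\phi'$, $\phi/\phi'$ and $\phi^2/\phi'$ are polynomials of degree at most two. Then $\phi$ is rational and $\deg\phi^2\le2$.

Take $\chi$ near the fixed point of $g_{1/2}$, and let $\phi$ be the Möbius map representing $g_{1/2}$. For large $j$, the formula $\phi^{-j}\circ\chi\circ g_{1/2}^j$ extends $\chi$ to an analytic embedding of $I$ in the real projective line. By analytic continuation, $V$ keeps its standard form on all of $I$, so every $\chi\circ g_u\circ\chi^{-1}$ is Möbius. A final Möbius change moves the arc $\chi(I)$ into $\mathbb R$. ∎

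From now on $g$ is not linear fractional. Then $\dim\mathcal T_w\ge5$ on a nonempty open set of words of some fixed length. On this set, consider the analytic map sending $w$ to the fixed point of $G_w$ together with the first two derivatives of $G_w$ there. Near a point of maximal rank, its level set is an analytic manifold of codimension at most three.

That manifold contains an analytic family of *blocks* $w(\theta)$, with $\theta=(\theta_1,\theta_2)$, such that the maps $h_\theta=G_{w(\theta)}$ have two properties. Here and below $\partial_i=\partial/\partial\theta_i$.

- They share a fixed point $p$, a derivative $\lambda\in(0,1)$ at $p$, and a second derivative at $p$.
- The functions $\partial_1h_\theta$ and $\partial_2h_\theta$ are linearly independent at $\theta=0$.

The Koenigs coordinate $\psi_\theta=\lim_j\lambda^{-j}(h_\theta^j-p)$ is holomorphic near $(\theta,y)=(0,p)$ and satisfies $\psi_\theta\circ h_\theta=\lambda\psi_\theta$. Its Taylor polynomial of degree two at $p$ does not depend on $\theta$. Therefore
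$$Y_i(\theta,z):=(\partial_i\psi_\theta)\big(\psi_\theta^{-1}(z)\big)=O(z^3).$$
Equality of the mixed derivatives of $\psi_\theta$ gives the integrability identity
$$Y_1Y_2'-Y_1'Y_2=\partial_2Y_1-\partial_1Y_2. \tag{4}$$
Differentiating $\psi_\theta\circ h_\theta=\lambda\psi_\theta$ shows that the field $\partial_ih_\theta/h_\theta'$, written in the coordinate $z=\psi_\theta(y)$, is
$$X_i(\theta,z)=Y_i(\theta,z)-\lambda^{-1}Y_i(\theta,\lambda z),\qquad\text{so}\qquad [X_i]_\mu=(1-\lambda^{\mu-1})[Y_i]_\mu. \tag{5}$$
In particular, $Y_1(0,\cdot)$ and $Y_2(0,\cdot)$ are linearly independent.

Since $p$ is fixed by a word with letters in $(0,1)$, monotonicity gives $g_0(p)<p<g_1(p)$. So $u\mapsto g_u(p)$ covers a neighborhood of $p$. After rescaling $\theta$ and $z$ by constants, we may assume the following.

- **(N1)** The $Y_i$ are holomorphic and bounded for $|\theta_1|,|\theta_2|,|z|<21$. There, $\psi_\theta^{-1}$ takes values in a compact subset of $\Omega$, with derivative between $c$ and $C$ in modulus.
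- **(N2)** One fixed $2\times2$ minor of the coefficients $[Y_i]_\mu$ is bounded away from zero for $|\theta_1|,|\theta_2|\le1$.
- **(N3)** For $\theta\in[-1,1]^2$, the letters of $w(\theta)$ lie in $[c,1-c]$. For each $x\in[-1,1]$ there is a *steering letter* $u\in[c,1-c]$ such that $\varphi=\psi_\theta\circ g_u\circ\psi_\theta^{-1}$ has $\varphi(0)=x$. On the unit disc, $c\le|\varphi'|\le C$ and $|\varphi''|\le C$.

### B.3 The Taylor Coefficients Have No Long Gaps

If the $Y_i$ were polynomials in $z$ of bounded degree, the left side of (4) would generically have higher degree than the right. The next lemma is a robust form of this observation.

**Lemma B.4.** For every large $N$ there are $i\in\{1,2\}$, $\mu\in(N,2N]$ and complex $\theta$ with $|\theta_1|,|\theta_2|\le1$ such that $|[Y_i(\theta,\cdot)]_\mu|\ge N^{-1000N}$.

*Proof.* Suppose not. Let $P_i$ be the Taylor polynomial of $Y_i$ in $z$ of degree $N$. Put $R=N^{1000/3}$ and $\Theta=\{|\theta_1|,|\theta_2|\le1/2\}$.

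*Step 1: an approximate identity on a large disc.* The polynomial
$$E=P_1P_2'-P_1'P_2-\partial_2P_1+\partial_1P_2$$
has degree below $2N$. Compare its coefficients with those of (4). Every omitted term contains some $[Y_i]_\mu$ with $N<\mu\le2N$, or a $\theta$-derivative of one. For $\theta\in\Theta$, the coefficients of $E$ are therefore at most $CN^2N^{-1000N}$, and $|E|\le1$ on $|z|\le R$. On that disc,
$$|P_1P_2'-P_1'P_2|\le1+\Gamma\max_i|P_i|,\qquad \Gamma:=\Big|\frac{\partial_2P_1}{P_1}\Big|+\Big|\frac{\partial_1P_2}{P_2}\Big|. \tag{6}$$

*Step 2: choosing $\theta$.* With $K=2N\log R$, we have $|P_i|\le e^K$ for $|z|\le R$ and $|\theta_1|,|\theta_2|<21$. Fix $z$. Integrate $|\partial_2P_1/P_1|$ in $\theta_2$ using (F2), and then in $\theta_1$ using the subharmonicity of $\log|P_1|$. This gives
$$\int_\Theta\Big|\frac{\partial_2P_1}{P_1}\Big|\le C\big(1+K-\log|P_1(0,z)|\big).$$
The lowest nonzero coefficient of $P_1(0,\cdot)$ does not depend on $N$. By Jensen's formula, the mean of $\log|P_1(0,z)|$ on a circle $|z|=\rho\ge1$ is thus at least $-C$. The other term of $\Gamma$ is treated in the same way. Hence we can fix $\theta\in\Theta$ with
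$$\int_1^R\!\!\int_0^{2\pi}\Gamma(\theta,\rho e^{it})\,dt\,\frac{d\rho}\rho\le CK\log R\le N^2. \tag{7}$$

*Step 3: choosing a circle.* Call $\alpha_1P_1+\alpha_2P_2$ a *unit combination* if $|\alpha_1|^2+|\alpha_2|^2=1$. Let $\nu(r)$ be the least value of $\|\cdot\|_r$ over unit combinations. Since $P_i=O(z^3)$, (N2) gives
$$cr^3\le\nu(r)\le e^K\qquad(1\le r\le R).$$
There is $r\in[\sqrt R,R/20]$ with $\nu(20r)\le\nu(r)^{19/18}$. Otherwise we would have
$$\log\nu(R)\ge(19/18)^{\lfloor\log R/(2\log20)\rfloor}>N^2>K.$$

Write $\nu=\nu(r)$. Let $U_1$ be a unit combination attaining $\nu(20r)$, and choose $U_2$ so that $(U_1,U_2)$ is a unitary transform of $(P_1,P_2)$. Then $\|U_1\|_r\ge\nu$ and $\|U_1\|_{20r}\le\nu^{1/18}\|U_1\|_r$.

Apply (F1) to $U_1(rz)$ with $\eta=1/2$, noting that $\log1600<8$. The radii in $[r,2r]$ whose circles miss the exceptional discs have measure at least $r/2$. By (7), on one of these circles,
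$$\nu^{10/18}\le|U_1|\le\nu^{19/18},\qquad \int_0^{2\pi}\Gamma\,dt\le4N^2 .$$

*Step 4: the contradiction.* Put $Q=U_2/U_1$. A unitary transform preserves the modulus of the Wronskian. So on this circle (6) gives
$$|Q'|\le\frac{(1+\Gamma)(1+|Q|)}{|U_1|}.$$
Moreover,
$$\kappa:=\oint\frac{1+\Gamma}{|U_1|}\,|dz|\le CrN^2\nu^{-10/18}\le CN^2r^{-2/3}\le1 .$$
Let $Q_0$ be any value of $Q$ on the circle. Grönwall's inequality gives $|Q-Q_0|\le2\kappa(1+|Q_0|)$ there. The unit combination $(U_2-Q_0U_1)/\sqrt{1+|Q_0|^2}$ is therefore at most $3\kappa\nu^{19/18}\le CrN^2\nu^{1/2}$ on the circle.

By the maximum principle, $\nu\le CrN^2\nu^{1/2}$. Thus $cr^3\le\nu\le Cr^2N^4$, which contradicts $r\ge\sqrt R$. ∎

**Corollary B.5.** For every large $k$ there are $\theta\in[-1,1]^2$, $i\in\{1,2\}$, an integer $b$ with $c\log k\le b\le\log k$, and indices $\mu_1,\dots,\mu_b\in[4k,k^{3/2}]$ with $\mu_{j+1}\ge2\mu_j$, such that $X=X_i(\theta,\cdot)$ satisfies
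$$|[X]_{\mu_j}|\ge k^{-C\mu_j}\qquad(j\in[b]).$$

*Proof.* Apply Lemma B.4 with $N=4^jk$ for $1\le j\le\frac14\log k$. This gives indices $\mu_j$ and functions $F_j(\theta)=[Y_{i_j}(\theta,\cdot)]_{\mu_j}$. By (N1), $|F_j|\le1$ on the bidisc of radius $20$.

Applying (2) once in each variable gives
$$\int_{[-1,1]^2}\log\frac1{|F_j|}\le C\mu_j\log k.$$
So at some real $\theta$, the nonnegative numbers $\log(1/|F_j(\theta)|)/(\mu_j\log k)$ have average at most $C$. At least half of them are at most $2C$, and at least half of those share the same $i_j$. Keep these indices and use (5). ∎

### B.4 Growing the Wronskian

Fix a large $k$ and the data of Corollary B.5. All fields are now written in the coordinate $z=\psi_\theta(y)$. Define
$$Z_j(z)=\lambda^{-j}X(\lambda^jz),\qquad0\le j<b.$$
This is the field obtained by varying a copy of $w(\theta)$ that is followed by $j$ further copies. Since $X=O(z^3)$, the Schwarz lemma gives $\|Z_j\|_{21}\le C\lambda^{2j}$.

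**Lemma B.6.** There is a constant $C_1$ such that the following holds, with $R=k^{C_1}$ and $K=k^{7/4}$. Let $V$ be the span of a list of at most $k$ functions that is $R$-regular at $0$. If $F=f+\sum_j\alpha_jZ_j$ with $f\in V$ and $\max_j|\alpha_j|=1$, then
$$\|F\|_1\ge e^{-K},\qquad\|F\|_{20}\le e^{3K}\|F\|_1 .$$

*Proof.* Put $\Pi(t)=\sum_j\alpha_jt^j$. Then
$$[F]_\mu=[f]_\mu+[X]_\mu\,\Pi(\lambda^{\mu-1}).$$
The $b$ discs with centers $\lambda^{\mu_j-1}$ and radii $\lambda^{\mu_j-1}/2$ are disjoint, and $\Pi$ has fewer than $b$ roots. So one disc contains no root. Call its center $t=\lambda^{\mu-1}$.

Every root $\zeta$ then satisfies $|t-\zeta|\ge t(1+|\zeta|)/5$. The coefficients of $\Pi$ are bounded by the modulus of its leading coefficient times $\prod_\zeta(1+|\zeta|)$. Hence $|\Pi(t)|\ge(t/5)^b$. Since $b\le\log k$,
$$|[X]_\mu\,\Pi(t)|\ge k^{-C_2\mu},$$
where $C_2$ does not depend on $C_1$. Take $C_1=4C_2+3$.

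For the first claim we may assume $\|F\|_1\le1$, so that $\|f\|_1\le C$. Lemma B.2(a) and $\mu\ge4k$ give
$$|[f]_\mu|\le C(CR)^kR^{-\mu}\le R^{-\mu/2}.$$
Therefore $\|F\|_1\ge|[F]_\mu|\ge\frac12k^{-C_2\mu}\ge e^{-K}$, because $\mu\le k^{3/2}$.

For the second claim, Lemma B.2(a) gives $\|F\|_{20}\le(CR)^k(\|F\|_1+C)+C$. By the first claim, this is at most $e^{3K}\|F\|_1$. ∎

**Proposition B.7.** For every large $k$ there is a word of length at most $Ck$, with letters in $[c,1-c]$, and there are directions $\xi_1,\dots,\xi_k$, with disjoint supports and norms at most $C$, whose fields satisfy $\|W_k\|\ge e^{-Ck^3}$.

*Proof.* Start with the empty word and the empty list, and proceed in rounds. Suppose the current list is $f_1,\dots,f_m$, with $m<k$. The hypotheses of Lemma B.1 are checked at the end.

*Contracting the old fields.* Take the ordering and the point $x$ from Lemma B.1. Append the steering letter for $x$, followed by $n_1$ copies of $w(\theta)$. Here $n_1=O(\log k)$ is chosen so that $n_1\ge b$ and $\lambda^{n_1}R\le k^{-19}$.

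The appended map is $\tau(z)=\varphi(\lambda^{n_1}z)$. The old fields become $\tau^*f_j$, and their Wronskians become
$$(\tau')^{j(j-3)/2}\;W_j\circ\tau .$$
For $|z|<R$ we have $|\tau(z)-x|<k^{-18}$. The logarithmic derivatives of the new Wronskians are at most $Ck^{18}\lambda^{n_1}\le1/R$ there. So the new list is $R$-regular at $0$.

Since $k^{-C}\le|\tau'(0)|\le1$, evaluating at $0$ shows that $\|W_m\|$ has decreased by a factor of at most $e^{Ck^2\log k}$.

*Adding new fields.* The last $b$ copies of the block supply $Z_0,\dots,Z_{b-1}$. Add them one at a time, stopping if the list reaches length $k$. Let $W$ and $W^+$ be the Wronskians of the whole list before and after adding $Z_j$.

By Lemmas B.1 and B.2(b), we can subtract from $Z_j$ a combination of the earlier fields to obtain $F$ with
$$|F|\le e^{9k}\,\|W^+\|/\|W\|$$
on a subinterval of $[-1,1]$ of length at least $k^{-18}$.

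The coefficient of $Z_j$ in $F$ is $1$. So $F$ is a multiple, by a factor of at least $1$, of a function covered by Lemma B.6. Fact (F1) with $\eta=k^{-19}$ gives a point of the subinterval where
$$|F|\ge(k^{-19}/800)^{3K}e^{-K}.$$
Since $K=k^{7/4}$, it follows that $\|W^+\|\ge e^{-k^2}\|W\|$.

*Accounting.* There are $\lceil k/b\rceil\le Ck/\log k$ rounds, each adding $O(\log k)$ letters. At every stage, the word therefore has length at most $Ck$, and the Wronskian has norm at least
$$\exp\Big(-\frac{Ck}{\log k}\cdot k^2\log k-k\cdot k^2\Big)\ge e^{-Ck^3}.$$
By (1) and (N1), every field is at most $e^{Ck}$ on $|z|<21$. For large $k$, these two bounds give the hypotheses of Lemma B.1 inductively at each use. ∎

### B.5 From the Wronskian to the Matrix $\mathbf B$

We use two more standard facts.

- *Two-constants theorem* (Ransford, 1995, §4.3). For a compact $\mathcal K\subset\Omega$ and a nondegenerate closed interval $S\subset I$, there is $\alpha>0$ such that $\max_{\mathcal K}|F|\le(\max_S|F|)^\alpha$ for every holomorphic $F$ with $|F|\le1$ on $\Omega$.
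- *Column selection* (Gu and Eisenstat, 1996). From a matrix with $n$ columns one can keep $k$ columns while decreasing $\sigma_k$ by a factor of at most $\sqrt{kn}$.

Apply Proposition B.7 with $2k+2$ in place of $k$. At some point of $[-1,1]$, the real Wronskian matrix has determinant at least $e^{-Ck^3}$ in modulus and norm at most $e^{Ck\log k}$. Hence its singular value $\sigma_{k+1}$ is at least $e^{-Ck^2}$.

By Cauchy's estimates, there is a $(k+1)$-dimensional real space of directions $\xi$ whose fields have $\|\cdot\|_2$-norm at least $e^{-Ck^2}|\xi|$. Recall that $D_\xi G_w=G_w'X_{w,\xi}$. By (1) and (N1), $|D_\xi G_w|$ reaches $e^{-Ck^2}|\xi|$ on a fixed compact subset of $\Omega$, and it is at most $C|\xi|$ on $\Omega$.

Apply the two-constants theorem with $S=\{g_0(g_u(0)):u\in I\}$. It gives
$$\max_{u\in I}|D_\xi\Phi_u(w)|\ge e^{-Ck^2}|\xi| .$$
The map $u\mapsto D_\xi\Phi_u(w)$ is $C|\xi|$-Lipschitz. So a bound of the same form holds over a fixed grid of $e^{O(k^2)}$ values of $u$.

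Restrict to a $k$-dimensional subspace on which $D_\xi\Phi_0(w)=0$. It follows that the matrix with rows $\nabla(\Phi_u-\Phi_0)(w)$, for $u$ in the grid, has $\sigma_k\ge e^{-Ck^2}$. Selecting $k$ of its columns and then $k$ of its rows proves Theorem 4.3. ∎

## C Proof of Theorem 4.2

Part (b) and the upper bound in (a) follow from Lemma 3.3 and Proposition 4.1. Both lower bounds use the following construction.

### C.1 A Recall Instance

Fix a large $k$, the data of Theorem 4.3, and an integer $M\ge2^{k^2}$. Let $n$ be the length of $w$, and put $\hat u_0=0$.

A *test* is a triple $(i_1,i_2,i_3)\in[k]^3$ together with a nonempty set of allowed answers $(v'_1,v'_2,v'_3)\in[M]^3$. Suppose we are given a nonempty list of at most $M$ tests. Let $\kappa_i$ be the average number of occurrences of $i$ in a test.

Set $\beta=M^{-C_3}$, with the integer $C_3$ large enough that
$$2\beta\sum_j|(\mathbf B^{-\top}\alpha)_j|\le\frac1{2(k+1)}\qquad\text{whenever }|\alpha|\le3M.$$
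Put $\eta=\beta M^{-5}$ and $\Delta=\beta\eta$.

For $v\in[M]^k$, let $w^v$ be $w$ with $\eta v_i$ added at position $t_i$ for each $i$. Its letters lie in $I$. By Taylor's theorem,
$$\Phi_{\hat u_j}(w^v)=\phi_j+\eta\sum_iD_{ji}v_i+O(\eta^2k^2M^2),\qquad0\le j\le k, \tag{8}$$
where $\phi_j=\Phi_{\hat u_j}(w)$ and $D_{ji}-D_{0i}=\mathbf B_{ji}$.

Replace $\phi_j$ and $D_{ji}$ by rational approximations of accuracy $\eta^2$, and redefine $\mathbf B$ accordingly. This preserves (8), whose error is at most $\Delta M^{-2}$. It also preserves the condition on $\beta$, with $1/(k+1)$ on the right. Let $\bar D_i=\frac1{k+1}\sum_jD_{ji}$.

The instance has horizon $n+2$ and three phases.

1. **Times $1,\dots,n$.** The inputs spell $w^v$. In the *agent version*, the agent chooses $v_i$ at time $t_i$. In the *nature version*, $v_i$ is drawn uniformly and independently, and is shown in the forward state at time $t_i$ only. Otherwise the state records only the time. The forward reward at time $t_i$ is $-\eta\bar D_iv_i-\Delta\kappa_iv_i^2$.

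2. **Time $n+1$.** The state shows a uniformly random test, and the agent gives an allowed answer $v'$. The input is $0$. Put $\alpha=\sum_{l=1}^3v'_l\,\mathbf e_{i_l}$, where $\mathbf e_i$ is the $i$-th unit vector. The next state is $j\in\{0,\dots,k\}$ with probability
$$p_j=\frac1{k+1}+2\beta(\mathbf B^{-\top}\alpha)_j\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j .$$
The forward reward is $-\sum_jp_j\phi_j-\Delta\sum_l(v'_l)^2$.

3. **Time $n+2$.** In state $j$, the only action has input $\hat u_j$.

All other forward rewards are zero. The choice of $\beta$ makes the $p_j$ nonnegative. The instance has size $M^{O(1)}$ and satisfies $|r^f|\le2$.

By (8), the expectation of $y_0$ given $v$, the test and the answer is within $\Delta M^{-2}$ of
$$\sum_jp_j\phi_j+\eta\sum_i\bar D_iv_i+2\Delta\sum_lv'_l\,v_{i_l}.$$
The test is independent of $v$, so $\mathbb E\sum_i\kappa_iv_i^2=\mathbb E\sum_lv_{i_l}^2$. Adding the forward rewards, we obtain for every policy
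$$\Big|J(\pi)+\Delta\,\mathbb E_\pi\sum_{l=1}^3(v'_l-v_{i_l})^2\Big|\le\Delta M^{-2}. \tag{9}$$

### C.2 The Memory Lower Bound

Use the nature version with $M=2^{k^2}$. The tests are $(i,i,i)$ for $i\in[k]$, and the allowed answers are the constant triples.

A policy that remembers $v$ has value at least $-\Delta M^{-2}$. By (9), every $(\Delta/2)$-optimal policy therefore answers wrongly with probability at most $1/4$.

Suppose such a policy has $N$ memory states. Its answer depends on $v$ only through $\omega=\omega_{n+1}$, and the test is independent of $(v,\omega)$. Let $\mathsf H$ denote entropy in bits. Subadditivity and Fano's inequality give
$$\log_2N\ge \mathsf H(v)-\mathsf H(v\mid\omega)\ge k^3-\sum_i\mathsf H(v_i\mid\omega)\ge\tfrac34k^3-k .$$
We have $\log(1/\Delta)=\Theta(k^2)$. Given $\epsilon$, choose the largest $k$ with $\Delta/2\ge\epsilon$. Then $k=\Theta(\sqrt L)$, which proves the lower bound in (a).

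### C.3 The Time Lower Bound

The data of Theorem 4.3 consist of $O(k)$ numbers. Since second derivatives are bounded, rounding each number to $O(k^2)$ bits preserves the bound on $\sigma_k(\mathbf B)$ up to a factor of two. Under Assumption 2, a candidate can be checked by finite differences. Exhaustive search therefore finds suitable data in time $2^{C_4k^3}$. The recall instance can then be built in time $M^{O(1)}$.

Let $s_0$ be the constant in ETH, and fix an integer $A\ge4C_4/s_0$. Given a 3-CNF formula on $d$ variables, with $d$ large and no repeated clauses, put
$$k=\lceil(d/A)^{1/3}\rceil,\qquad M=2^{Ak^2}.$$
After adding unused variables, split the variables into $k$ groups of size $Ak^2$. Identify $[M]$ with the assignments to a group.

Each clause gives a test that lists the groups of its three literals. An answer is allowed if, for some $l$, the assignment $v'_l$ makes the $l$-th literal true. There are at most $8d^3\le M$ tests. We use the agent version.

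If the formula is satisfiable, the agent chooses a satisfying $v$ and answers truthfully. By (9), the optimal value is at least $-\Delta M^{-2}$.

If it is unsatisfiable, then for every $v$ some test forbids the truthful answer. The optimal value is then at most $-\Delta/M+\Delta M^{-2}$.

Accuracy $\epsilon=\Delta/(4M)$ separates the two cases. It has $L\le CAk^2$, with $C$ independent of $A$. Since $k^3\le2d/A$, an algorithm running in time $\mathrm{poly}(|\mathcal M|)\exp(c_0L^{3/2})$ would decide the formula in time
$$2^{s_0d/2}+2^{o(d)}\exp\big(Cc_0\sqrt A\,d\big).$$
For a small enough constant $c_0>0$ this contradicts ETH, which proves (c). ∎
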